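# On the Parallel Reconstruction from Unlabeled Pooled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pooled data problem, a signal $\sigma\in\{0,1\}^n$ with $k=n^\theta$ ones has to be recovered from additive queries that run in parallel. We ask what happens if the results come back *unlabeled*, so that only their histogram is known. As in the work of Gebhard, Hahn-Klimroth, Kaaser and Loick, a query is a multiset of $n/2$ entries. First, we give a polynomial-time scheme with $(3/\pi^2+\varepsilon)\,k\ln^2(n/k)$ queries and prove that no design or decoder improves this constant. It comes from the Hardy–Ramanujan count of integer partitions. Secondly, we show that multi-edges are indispensable: if all multiplicities are $o(k/\ln n)$, the best design needs $n^{2-\theta+o(1)}$ queries. Finally, we prove that the standard random design has a sharp threshold at $\ln m=\big(\tfrac32\sqrt k\,\ln(n/k)\big)^{2/3}$, where $m$ is the number of queries.

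## I. Introduction

We study the *binary pooled data problem with unlabeled results*. A signal $\sigma\in\{0,1\}^n$ of Hamming weight $k$ is hidden. A query is a multiset of entries, and its result is the number of one-entries in it, counted with multiplicity. All queries are fixed in advance. We then receive all results, but we are not told which query produced which result. For instance, the result vectors $(4,0,1,4)$ and $(0,4,4,1)$ look the same.

The question is specific to parallel schemes. If queries are answered one at a time, each result is identified by the time at which it arrives. In a parallel run, this correspondence has to be stored separately. It is missing if the pools are read out in bulk without barcodes, or if the results pass through an anonymizing channel.

We work in the sublinear regime $k=\lfloor n^\theta\rfloor$ with fixed $\theta\in(0,1)$ and ask two questions.

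1. How many queries are needed if the labels are lost and computation is free?
2. How many queries does an efficient algorithm need?

For the query model of Gebhard et al. [1], the two answers agree, including the leading constant.

### A. The Teacher-Student Model

The teacher draws $\sigma$ uniformly among all vectors of weight $k$ and computes the results $y_1,\dots,y_m$. The student receives $k$, the full list of queries, and the histogram
$$h_v=|\{a: y_a=v\}|,\qquad v=0,1,2,\dots$$
The student should output $\sigma$ with high probability (w.h.p.), that is, with probability tending to $1$ as $n\to\infty$.

### B. Related Work

*Information-Theoretic Aspects.* With labeled results, the threshold for ordinary pools is $2\frac{1-\theta}{\theta}k$. The lower bound goes back to Djackov [2], and the upper bound is due to Gebhard et al. [1] and to Feige and Lellouche [3]. In the design $\mathbf G$ of [1], each query draws $n/2$ entries uniformly with replacement, so multi-edges occur. Some bound on the query size is necessary, since otherwise a single query with exponentially large multiplicities reveals $\sigma$ [5]. The histogram queries of El Alaoui et al. [7] are a different notion: there, each labeled query returns a histogram of its own entries.

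Linear measurements in unknown order are studied as *unlabeled sensing* and *shuffled regression* [8], [9], also for sparse signals [10]. These results use generic or Gaussian real coefficients and do not apply to pools of bounded size. Codes for channels that permute their output appear in [11], [12]. We are not aware of earlier bounds for pooled data with unlabeled results.

*Algorithmic Aspects.* With labels, the greedy algorithm of [1] uses $\Theta(k\ln n)$ queries, and spatial coupling brings this down to $O(k)$ [4], [5]. These algorithms add up the results of the queries that contain a given entry, which cannot be done without labels.

### C. Our Contributions

Let $\Gamma$ be the largest permitted query size. We assume $k^{1+\beta}\le\Gamma\le n$ for some constant $\beta>0$ and put
$$m_{\rm un}=\frac{3}{2\pi^2}\,\frac n\Gamma\,k\ln^2\frac nk .$$
For the size $\Gamma=n/2$ of [1], this is $\frac{3}{\pi^2}k\ln^2(n/k)$.

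*Algorithmic Results.* In our design, all entries of a query have the same multiplicity $v$, called the *tag* of the query. Most queries contain no one-entry, and most of the others contain exactly one and therefore return their tag. The entries are split into blocks, each with its own *main tags*. A small set of *check tags* is used to correct errors. The precise definitions are in Sections II and III.

> **Algorithm 1: The Tag Decoder**
>
> 1. For each block, in parallel, choose a largest *candidate*: a set of boundedly many entries that explains the histogram on the main tags of the block. Choose $\emptyset$ if there is none.
> 2. Let $\hat\sigma$ be the indicator vector of the union of these sets.
> 3. Call a check tag $v$ *alarmed* if $h_v$ differs from the value that $\hat\sigma$ would produce.
> 4. Flip every entry of $\hat\sigma$ that occurs with at least $8\ln n$ alarmed tags, and output the result.

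**Theorem 1.** *Let $0<\theta<1$ and $\varepsilon>0$. There is a random design with at most $(1+\varepsilon)m_{\rm un}$ queries, each of size exactly $\Gamma$, on which Algorithm 1 outputs $\sigma$ w.h.p. Sampling the design and decoding take polynomial time.*

*Information-Theoretic Results.* The constant in Theorem 1 is optimal.

**Theorem 2.** *For every design with $m$ queries of size at most $\Gamma$, every decoder outputs $\sigma$ with probability at most $m/m_{\rm un}+o(1)$. In particular, reconstruction w.h.p. requires $m\ge(1-o(1))m_{\rm un}$.*

Our tags have order $k\ln n$. Somewhat smaller multiplicities do not improve the exponent of ordinary pools.

**Theorem 3.** *Let $g\ge1$ be a fixed integer and $\Gamma=\lceil n/g\rceil$. Among designs with query sizes at most $\Gamma$ and multiplicities at most $w$, where $1\le w=o(k/\ln n)$, the least number of queries that allows reconstruction w.h.p. is $k(n/k)^{g+o(1)}$. For $g=w=1$ it is $(1+o(1))n$.*

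Finally, we locate the phase transition of the random design of [1].

**Theorem 4.** *Let $0<\varepsilon<1$ and $\lambda^*=\big(\frac32\sqrt k\,\ln(n/k)\big)^{2/3}$, and consider $\mathbf G$ with $m$ queries.*

*(a) If $\ln m\ge(1+\varepsilon)\lambda^*$, then w.h.p. no other vector of weight $k$ has the same histogram as $\sigma$.*

*(b) If $\ln m\le(1-\varepsilon)\lambda^*$, then every decoder outputs $\sigma$ with probability $o(1)$.*

### D. Discussion

For queries of size at most $n/2$, the results compare as follows.

| Results | Design | Queries needed |
|---|---|---|
| labeled | $\mathbf G$, by [1] | $(2+o(1))\frac{1-\theta}{\theta}k$ |
| unlabeled | $\mathbf G$ | $\exp((1+o(1))\lambda^*)$ |
| unlabeled | best without multi-edges | $n^{2-\theta+o(1)}$ |
| unlabeled | best with multi-edges | $(3/\pi^2+o(1))\,k\ln^2(n/k)$ |

In earlier work, multi-edges are mainly a convenience for the analysis [1], [4], and simulations even found them harmful [6]. Without labels, they are the only way to use fewer than about $n$ queries. With them, losing the labels costs only a factor of order $\ln^2 n$ compared with the first row.

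Several of our tools are borrowed. The bound on the number of partitions is classical [13]. Fristedt [14] describes random partitions by independent geometric variables, and the same calculation gives the capacity of a wideband bosonic channel [15]. Splitting a geometric variable into negative binomial summands is common in distributed privacy protocols [16]. Step 1 of Algorithm 1 is a multiple-access decoder with a shared codebook, as in [17], and Step 4 resembles threshold decoding in noisy group testing [18].

## II. Model and Notation

Write $L=\ln(n/k)$, so that $\binom nk=e^{(1+o(1))kL}$, and let $S$ be the support of $\sigma$. A design is a matrix $A\in\mathbb N_0^{m\times n}$, chosen independently of $\sigma$, and $y=A\sigma$. The entries of $A$ are the multiplicities, and its row sums are the query sizes. Implicit constants may depend on $\theta$, $\beta$ and $\varepsilon$. We now define the design of Theorem 1.

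*Tags.* Fix $0<\delta\le1/20$ with $(1+6\delta)^2+110\delta/(1-\theta)<1+\varepsilon$, and put
$$D=\lceil1/\delta\rceil,\qquad V=(1+6\delta)\frac{3}{\pi^2}kL .$$
For $u>0$, the geometric distribution with masses $(1-e^{-u})e^{-uj}$, $j\ge0$, has mean $1/(e^u-1)$ and entropy
$$H_{\rm geo}(u)=\frac{u}{e^u-1}-\ln(1-e^{-u}).$$
Each of the two summands has integral $\pi^2/6$ over $(0,\infty)$. Hence we can fix $0<u_0\le\delta$ and $u_1>u_0$ with $\int_{u_0}^{u_1}H_{\rm geo}\ge(1-\delta)\pi^2/3$.

The set $\mathcal T$ of *main tags* consists of the integers in $(u_0V,u_1V]$ that are not divisible by $D$. The set $\mathcal T_0$ of *check tags* consists of the multiples of $D$ in $(u_0V/2,u_0V]$. Let $q=20\ln n/|\mathcal T_0|$. Since $kq=\Theta(1)$, there is a constant $\zeta>0$ with $\zeta kq\le1/10$ for all large $n$. Set $t=\lceil 32/(\delta^2\zeta)\rceil$.

Let $X_u$ be negative binomial with generating function
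$$\mathbb E\,z^{X_u}=\Big(\frac{1-e^{-u}}{1-e^{-u}z}\Big)^{1/t}.$$
The sum of $t$ independent copies of $X_u$ has the geometric distribution above. For an integer $R$, let $H_s(u)$ be the entropy of the sum of $s$ independent copies of $\min\{X_u,R\}$. This is continuous in $u$. As $R\to\infty$, the point masses of the $t$-fold sum converge to the geometric ones. By Fatou's lemma, applied to the entropy sum and then to the integral, we can fix a constant $R$ with
$$\int_{u_0}^{u_1}H_t(u)\,du\ge(1-2\delta)\frac{\pi^2}{3}.\tag{1}$$

*Main queries.* Split the entries into $B=\lceil(1+\delta)k/t\rceil$ blocks whose sizes differ by at most one. Deal the main tags to the blocks cyclically, in increasing order, and let $\mathcal T_b$ be the set of tags of block $b$. Then $|\mathcal T_b|=\Theta(L)$.

For each $v\in\mathcal T_b$ and each entry $j$ of block $b$, let $w_{vj}$ be an independent copy of $\min\{X_{v/V},R\}$. For $r=1,\dots,R$, cut the set $\{j:w_{vj}\ge r\}$ into as few groups of at most $\lfloor\Gamma/v\rfloor$ entries as possible. Each group becomes a query in which every member has multiplicity $v$. Thus $j$ lies in exactly $w_{vj}$ queries with tag $v$.

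*Check queries.* Each $v\in\mathcal T_0$ receives $N=\lceil 2nqu_0V/\Gamma\rceil$ queries. Note that $N=\Theta(nL/\Gamma)\to\infty$. Every entry joins each of these queries independently with probability $q/N$, and if it does, it has multiplicity $v$.

**Lemma 5.** *W.h.p. there are at most $(1+\varepsilon)m_{\rm un}$ queries, and each has size at most $\Gamma$.*

The proof is in the appendix. If this event fails we resample, which changes all probabilities by $o(1)$. To make every size exactly $\Gamma$, we fill up each query with copies of entry $n$. This changes no result unless $\sigma_n=1$, which has probability $k/n=o(1)$. From now on we therefore analyze the design without resampling and padding.

## III. The Tag Decoder

*Outline.* If no query contained two one-entries, then $h_v$ would equal $\sum_{j\in S}w_{vj}$, with the sum taken over the block that owns $v$. The histogram would then consist of *labeled* linear measurements, with a price proportional to $v$ for each use of measurement $v$. Geometric counts carry the most entropy for a given total price. This explains the choice of $X_u$.

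We show that each block receives enough entropy (Lemma 6) and that collisions are rare (Lemma 7). It follows that Step 1 makes few errors (Proposition 9), which Step 4 removes (Proposition 10).

*Formal Analysis.* A query with tag $v$ and $c$ distinct one-entries returns $cv$. Check queries therefore return multiples of $D$, while main queries return $0$ or more than $u_0V$. Moreover, $2v>u_0V$ for every check tag $v$. This has two consequences.

- **(F1)** The counts $(h_v)_{v\in\mathcal T}$ do not depend on the check queries.
- **(F2)** For $v\in\mathcal T_0$, the count $h_v$ is the number of queries with tag $v$ that contain exactly one distinct one-entry.

For a subset $C$ of block $b$, let $z(C)=\big(\sum_{j\in C}w_{vj}\big)_{v\in\mathcal T_b}$. Let $P_s$ be the distribution of this vector for a fixed set of size $s$. Write $h^b=(h_v)_{v\in\mathcal T_b}$, and let $S_b$ be the part of $S$ in block $b$.

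We call $C$ a *candidate* if $|C|\le t$, $\|z(C)-h^b\|_1\le\sqrt L$, and
$$P_{|C'|}(z(C'))\le e^{-(1+\delta/2)|C'|L}\quad\text{for all nonempty }C'\subseteq C.\tag{2}$$

**Lemma 6.** *For large $n$, all blocks $b$ and all $1\le s\le t$, the entropy of $P_s$ satisfies*
$$\sum_{v\in\mathcal T_b}H_s(v/V)\ge(1+\delta)sL .$$

*Proof.* Consecutive tags in $\mathcal T_b$ are $BD/(D-1)+O(1)$ apart, where $B\to\infty$ and $B=o(V)$. So the left side is a Riemann sum. For $s=t$, by (1), it equals
$$(1+o(1))\Big(1-\frac1D\Big)\frac VB\int_{u_0}^{u_1}H_t\ \ge\ (1+o(1))\frac{(1-\delta)(1-2\delta)(1+6\delta)}{1+\delta}\,tL .$$
For $\delta\le1/20$, the last fraction is strictly larger than $1+\delta$.

For $s<t$ we use that $H_s(u)$ is concave in $s$ (see [19]). Indeed, if $\Sigma_s$ are the partial sums of i.i.d. variables $\xi_1,\xi_2,\dots$, then $H(\Sigma_{s+1})-H(\Sigma_s)=I(\xi_1;\Sigma_{s+1})$. This is non-increasing in $s$ by the data processing inequality. Since $H_0=0$, we get $H_s\ge(s/t)H_t$. ∎

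Call block $b$ *noisy* if $\|h^b-z(S_b)\|_1>\sqrt L$, and *overloaded* if $|S_b|>t$.

**Lemma 7.** *The expected number of noisy blocks is $o(k)$.*

*Proof.* Let $c_a$ be the number of distinct one-entries in the main query $a$, whose tag is $v$. If $c_a\le1$, the query contributes equally to $h^b$ and to $z(S_b)$. Otherwise it adds $c_a$ to coordinate $v$ of $z(S_b)$, and it adds one to $h_{c_av}$. Hence
$$\sum_b\|h^b-z(S_b)\|_1\le\sum_{a:\,c_a\ge2}(c_a+1)\le\frac32\sum_ac_a(c_a-1).$$
A main query has at most $\Gamma/(u_0V)$ distinct entries. So, given the design,
$$\mathbb E[c_a(c_a-1)]\le\Big(\frac{\Gamma k}{u_0Vn}\Big)^2=O\Big(\frac{\Gamma^2}{n^2L^2}\Big).$$
The expected number of main queries is $O(m_{\rm un})$, as shown in the proof of Lemma 5. The sum therefore has expectation $O(k\Gamma/n)=O(k)$, and the expected number of noisy blocks is $O(k/\sqrt L)$. ∎

**Lemma 8.** *Fix $\sigma$ and a block $b$ that is not overloaded. The probability that $b$ is not noisy and yet Step 1 does not choose $S_b$ is $o(1)$, uniformly in $\sigma$ and $b$.*

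*Proof.* Let $C'\subseteq S_b$ have size $s\ge1$. The variable $-\ln P_s(z(C'))$ is a sum of $\Theta(L)$ independent terms. Each term has bounded variance, because each coordinate of $z(C')$ takes at most $tR+1$ values. By Lemma 6, the mean of the sum is at least $(1+\delta)sL$. Chebyshev's inequality and a union bound over at most $2^t$ subsets show that $S_b$ satisfies (2) with probability $1-O(1/L)$. If in addition $b$ is not noisy, then $S_b$ is a candidate.

Next, suppose that $b$ is not noisy and has a candidate $C\not\subseteq S_b$. Put $C'=C\setminus S_b$, $C''=S_b\setminus C$ and $s=|C'|\ge1$. Then
$$\|z(C')-z(C'')\|_1\le2\sqrt L\quad\text{and}\quad P_s(z(C'))\le e^{-(1+\delta/2)sL}.\tag{3}$$
For fixed $C'$ and $C''$, the vectors $z(C')$ and $z(C'')$ are independent. At most $(2|\mathcal T_b|+1)^{2\sqrt L}=e^{o(L)}$ integer vectors lie within distance $2\sqrt L$ of $z(C'')$. So (3) has probability at most $e^{-(1+\delta/2)sL+o(L)}$.

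There are at most $2^t\lceil n/B\rceil^s=O(e^{sL})$ choices of $(C',C'')$ for each $s\le t$. Thus, with probability $1-o(1)$, no pair satisfies (3). Then all candidates of a non-noisy block are subsets of $S_b$, and $S_b$ is the unique largest one. ∎

**Proposition 9.** *W.h.p., $\hat\sigma$ and $\sigma$ differ in at most $\zeta k$ entries.*

*Proof.* A wrongly decoded block causes at most $t+|S_b|$ errors. By Lemmas 7 and 8 and Markov's inequality, the blocks that are not overloaded cause $o(k)$ errors w.h.p.

The overloaded blocks cause at most $2Y$ errors, where $Y=\sum_b|S_b|\mathbf 1\{|S_b|>t\}$. The variable $|S_b|$ is hypergeometric with mean $\mu_b\le(1+o(1))t/(1+\delta)$ and variance at most $\mu_b$. If $|S_b|>t$, then $|S_b|-\mu_b\ge\delta|S_b|/2$, and so
$$|S_b|\le\frac{|S_b|^2}{t}\le\frac{4(|S_b|-\mu_b)^2}{\delta^2t}.$$
Hence $\mathbb EY\le4B/\delta^2\le8k/(\delta^2t)\le\zeta k/4$.

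Moving one element of $S$ changes $Y$ by at most $t+1$. Exposing the elements of $S$ one at a time and applying Azuma's inequality gives $Y\le\mathbb EY+o(k)$ w.h.p. ∎

**Proposition 10.** *Condition on $\sigma$ and on the main queries, and suppose that $E=\{j:\hat\sigma_j\ne\sigma_j\}$ has size at most $\zeta k$. Then w.h.p. Step 4 flips exactly the entries in $E$.*

*Proof.* By (F1), the conditioning fixes $\hat\sigma$, and the check queries keep their distribution. Let $\Psi_j$ be the number of alarmed check tags that have a query containing $j$. By (F2), different tags contribute to $\Psi_j$ independently.

Let $j\notin E$. A tag contributes only if its queries contain both $j$ and some member of $E$. This has probability at most $q\cdot|E|q\le q/10$. So $\mathbb E\Psi_j\le2\ln n$, and Lemma 15 gives $\mathbb P(\Psi_j\ge8\ln n)\le n^{-3}$.

Let $j\in E$, and consider the following event for a tag $v$:

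- $j$ lies in exactly one query with tag $v$;
- no other member of $E$ lies in any query with tag $v$;
- no one-entry of $\sigma$ other than $j$ lies in the query containing $j$.

Its probability is at least $q(1-q)(1-\frac1{10}-kq/N)\ge0.8q$. On this event, the query containing $j$ has exactly one one-entry under one of $\sigma,\hat\sigma$ and none under the other. All other queries with tag $v$ behave identically under both vectors. By (F2), $v$ is alarmed. So $\mathbb E\Psi_j\ge16\ln n$, and Lemma 15 gives $\mathbb P(\Psi_j<8\ln n)\le n^{-2}$.

A union bound over all $j$ completes the proof. ∎

*Proof of Theorem 1.* Lemma 5 bounds the number and size of the queries, and Propositions 9 and 10 give correctness. Step 1 examines $O(n^t)$ sets per block, where $t$ is a constant. The distribution $P_s$ is a product of distributions of bounded support, so each test takes polynomial time. The same holds for the remaining steps and for sampling the design. ∎

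## IV. Information-Theoretic Bounds

All lower bounds use the following observation.

**Lemma 11.** *For every fixed set $\mathcal H$ of histograms, a decoder succeeds with probability at most $\mathbb P(h\notin\mathcal H)+|\mathcal H|/\binom nk$.*

*Proof.* Fix the design and the randomness of the decoder. Each histogram is then decoded to a single signal, so at most $|\mathcal H|$ signals with a histogram in $\mathcal H$ are decoded correctly. Now take the average. ∎

### A. Arbitrary Designs

*Proof of Theorem 2.* Given $m$, the histogram is determined by the non-zero results, and these form a partition of the integer $\sum_ay_a$. Let $\mathcal H$ be the set of histograms with
$$\sum_vvh_v\le T:=\frac{3}{2\pi^2}k^2L^2 .$$
For every $\alpha>0$,
$$|\mathcal H|\le e^{\alpha T}\prod_{v\ge1}\frac1{1-e^{-\alpha v}}\le\exp\Big(\alpha T-\frac1\alpha\int_0^\infty\ln(1-e^{-u})\,du\Big)=\exp\Big(\alpha T+\frac{\pi^2}{6\alpha}\Big).$$
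The best choice of $\alpha$ gives $|\mathcal H|\le e^{\pi\sqrt{2T/3}}=(n/k)^k$. This is $o\big(\binom nk\big)$, because
$$\binom nk\Big(\frac kn\Big)^k=\prod_{i=0}^{k-1}\frac{1-i/n}{1-i/k}\ge k\Big(1-\frac kn\Big).$$
Finally, $\mathbb E\sum_ay_a\le m\Gamma k/n=Tm/m_{\rm un}$. Markov's inequality gives $\mathbb P(h\notin\mathcal H)\le m/m_{\rm un}$, and Lemma 11 applies. ∎

*Remark.* Suppose that $m\le(1-\varepsilon)m_{\rm un}$ and that every column sum of $A$ is $o(T)$. Then $\sum_ay_a$ has variance $o(T^2)$. Chebyshev's inequality in place of Markov's shows that the success probability tends to zero.

### B. Designs with Small Multiplicities

*Proof of Theorem 3.* For the lower bound, fix $\gamma>0$, suppose that $m\le k(n/k)^{g/(1+2\gamma)}$, and let $K=\lfloor(1+\gamma)k/g\rfloor$. Each result is the sum of a sample without replacement from numbers in $[0,w]$, and its mean is at most $(1+o(1))k/g$. By Lemma 15, it exceeds $K$ with probability $e^{-\Omega(k/w)}=n^{-\omega(1)}$. So w.h.p. all results are at most $K$. The number of such histograms is
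$$\binom{m+K}{K}\le\Big(\frac{e(m+K)}{K}\Big)^K\le\exp\Big(\Big(\frac{1+\gamma}{1+2\gamma}+o(1)\Big)kL\Big),$$
and Lemma 11 shows that every decoder fails w.h.p.

If $w=1$, all results are at most $k$. For $m\le(1-\gamma)n$, the success probability is then at most $\binom{m+k}{k}/\binom nk\le((m+k)/n)^k=o(1)$.

For the upper bound, split the entries into ordered lists numbered $0,\dots,g-1$, each of length at most $\Gamma$. Let $M=\lceil3(n/k)\ln n\rceil+1$. Query every prefix of list $i$, including the empty one, $M^i$ times. This design has no multi-edges. It uses at most $g(\Gamma+1)M^{g-1}=k(n/k)^{g+o(1)}$ queries, and exactly $n+1$ if $g=1$.

Let $d_{iv}$ be the number of prefixes of list $i$ that contain exactly $v$ one-entries. These numbers determine $\sigma$, and $h_v=\sum_id_{iv}M^i$. With probability at least $1-n(1-k/n)^{M-1}=1-o(1)$, no list has $M-1$ consecutive zero-entries. In that case every $d_{iv}$ is less than $M$, so the $d_{iv}$ are the digits of $h_v$ in base $M$. ∎

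### C. The Random Design

In $\mathbf G$ we have $\Gamma=n/2$. For every fixed signal, the results are independent with distribution $\mathrm{Bin}(\Gamma,k/n)$. Let $p_v$ be the point masses of this distribution, let $\mu=k/2$, and put
$$W=\{v\in\mathbb Z:|v-\mu|\le2\sqrt{k\lambda^*}\}.$$
Note that $|W|=o(k)$, $\ln n=o(\lambda^*)$ and $|W|\lambda^*=\Theta(kL)$.

The count $h_v$ fluctuates by about $\sqrt{mp_v}$. The next lemma adds up the logarithms of these fluctuations. We write $\ln^+x=\max\{\ln x,0\}$.

**Lemma 12.** *If $\lambda=c\lambda^*$ for a constant $0<c\le2$, then*
$$\frac12\sum_{v\in W}\ln^+(e^\lambda p_v)=(c^{3/2}+o(1))\,kL .$$

*Proof.* By Lemma 16, $\ln p_v=-(v-\mu)^2/k+o(\lambda^*)$ uniformly on $W$. Up to an error of $o(kL)$, the left side therefore equals
$$\frac12\int_{-\sqrt{k\lambda}}^{\sqrt{k\lambda}}\Big(\lambda-\frac{x^2}k\Big)dx=\frac23\sqrt k\,\lambda^{3/2}=c^{3/2}kL .\qquad∎$$

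*Proof of Theorem 4(b).* By Lemma 15, a given result lies outside $W$ with probability at most $e^{-(4-o(1))\lambda^*}$. So w.h.p. all results lie in $W$. By Chebyshev's inequality, $|h_v-mp_v|\le k\sqrt{mp_v}$ holds for all $v\in W$ with probability at least $1-|W|/k^2$.

By Lemma 12, the number of histograms with these two properties is at most
$$\prod_{v\in W}(1+2k\sqrt{mp_v})\le\exp\big(((1-\varepsilon)^{3/2}+o(1))kL\big).$$
Lemma 11 completes the proof. ∎

For part (a), fix $\sigma$ and a vector $\tau\ne\sigma$ of weight $k$. Let $y'_a$ and $h'$ be the results and the histogram of $\tau$. Order the integers by increasing distance from $\mu$, breaking ties arbitrarily, and denote this order by $\prec$. Let $U_v$ be the number of queries with $y_a\ne y'_a$ for which the $\prec$-larger of the two results is $v$.

**Lemma 13.** *We have $\mathbb P(h=h')\le\mathbb E\prod_v(1+U_v)^{-1/2}$.*

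*Proof.* Some permutation of the entries exchanges $\sigma$ and $\tau$, so $(y_a,y'_a)$ and $(y'_a,y_a)$ have the same distribution. Condition on all unordered pairs $\{y_a,y_a'\}$. The pairs with two different values are then oriented by independent fair coins.

Reveal these coins in groups, according to the $\prec$-larger value $v$, starting with the $\prec$-largest $v$. The difference $h_v-h'_v$ is the sum of the $U_v$ signs in group $v$ plus a quantity determined by the earlier groups. A sum of $U$ fair signs takes any given value with probability at most $\binom{U}{\lfloor U/2\rfloor}2^{-U}\le(1+U)^{-1/2}$. Multiplying these bounds proves the claim. ∎

**Lemma 14.** *For large $n$, every $\tau\ne\sigma$ and every $v\in W$ with $|v-\mu|\ge3$, we have $\mathbb P(y'_a\prec v\mid y_a=v)\ge n^{-3}$.*

*Proof.* Let $s=k-\langle\sigma,\tau\rangle\ge1$. Given $y_a=v$, we have $y'_a=v-X+X'$ with independent
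$$X\sim\mathrm{Bin}\Big(v,\frac sk\Big),\qquad X'\sim\mathrm{Bin}\Big(\Gamma-v,\frac s{n-k}\Big).$$
Each of these variables is either constant or has variance at least $1/4$. By Lemma 16, each of them equals the floor of its mean with probability at least $e^{-4}/n$, and likewise for the ceiling. Moreover,
$$\mathbb EX-\mathbb EX'=\frac{sn}{k(n-k)}\,(v-\mu),\qquad 0<\frac{sn}{k(n-k)}\le1+o(1).$$
Suppose that $v\ge\mu+3$. If $X=\lceil\mathbb EX\rceil$ and $X'=\lfloor\mathbb EX'\rfloor$, then
$$0<X-X'<(1+o(1))(v-\mu)+2<2(v-\mu),$$
and so $|y'_a-\mu|<|v-\mu|$. This happens with probability at least $e^{-8}/n^2\ge n^{-3}$. For $v\le\mu-3$, exchange floor and ceiling. ∎

*Proof of Theorem 4(a).* Let $\lambda=(1+\varepsilon)\lambda^*$, and let $W'$ be the set of $v\in W$ with $|v-\mu|\ge3$ and $e^\lambda p_v\ge n^5$. For $v\in W'$, Lemma 14 shows that $U_v$ is binomial with mean at least $e^\lambda p_v/n^3\ge n^2$. By Lemma 15, $U_v\ge e^\lambda p_v/(2n^3)$ except with probability $e^{-n^2/8}$. Lemmas 13 and 12 now give
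$$\mathbb P(h=h')\le|W|e^{-n^2/8}+\prod_{v\in W'}\Big(\frac{e^\lambda p_v}{2n^3}\Big)^{-1/2}\le\exp\big(-((1+\varepsilon)^{3/2}-o(1))kL\big).$$
Here we used that the omitted values of $v$ and the factors $2n^3$ change the exponent by only $O(|W|\ln n+\lambda)=o(kL)$. The bound is uniform in $\tau$, and there are $e^{(1+o(1))kL}$ choices of $\tau$. A union bound completes the proof. ∎

## V. Conclusions and Open Problems

When the labels are lost, the results of a parallel run form an integer partition. We have shown that the resulting counting bound is attained in polynomial time, and that this requires entries to be repeated many times within a query.

Several questions remain open. The exponent in our running time depends on $\varepsilon$ and is large, so a fast decoder at the same threshold would be of interest. Below $m_{\rm un}$, we have only bounded the optimal success probability by $m/m_{\rm un}+o(1)$. We do not know the threshold for multiplicities between $k/\ln n$ and $k\ln n$. Nor do we know it once $\Gamma$ reaches order $n\ln n$, where the number of parts of the partition becomes a second constraint. Finally, the tags rely on exact results, and it is natural to ask how noise changes the picture.

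## Appendix

We use two standard estimates.

**Lemma 15** (Chernoff bound, see [20]). *Let $X$ be a sum of independent variables with values in $[0,1]$, or the sum of a sample without replacement from numbers in $[0,1]$, and let $d>0$.*

- *If $\mathbb EX\le\nu$, then $\mathbb P(X\ge(1+d)\nu)\le e^{-\nu d^2/(2+d)}$.*
- *If $\mathbb EX\ge\nu$ and $d<1$, then $\mathbb P(X\le(1-d)\nu)\le e^{-\nu d^2/2}$.*

**Lemma 16** (see [21, Ch. 11]). *Let $X\sim\mathrm{Bin}(r,p)$ with $0<p<1$, let $a\in\{0,\dots,r\}$, and let $I=r\,\mathrm{KL}(a/r\,\|\,p)$. Then*
$$\frac{e^{-I}}{r+1}\le\mathbb P(X=a)\le e^{-I}\qquad\text{and}\qquad I\le\frac{(a-rp)^2}{rp(1-p)} .$$
*If $p\to0$ and $|a-rp|=o(rp)$, then Taylor expansion gives $I=(1+o(1))(a-rp)^2/(2rp)$.*

It remains to count the queries of our design.

*Proof of Lemma 5.* Main queries have size at most $\Gamma$ by construction. Since $\Gamma/V\to\infty$, their number is at most
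$$R|\mathcal T|+\sum_{v,j}\frac{w_{vj}}{\lfloor\Gamma/v\rfloor}=O(V)+(1+o(1))\frac Z\Gamma,\qquad\text{where } Z=\sum_{v,j}v\,w_{vj}.$$
We have $\mathbb Ew_{vj}\le1/(t(e^{v/V}-1))$ and $Bt\ge k$, and the function $u/(e^u-1)$ is decreasing. Hence
$$\mathbb EZ\le\frac{\lceil n/B\rceil}{t}\sum_{v\ge1}\frac{v}{e^{v/V}-1}\le(1+o(1))\frac nk\cdot\frac{\pi^2V^2}{6}=(1+o(1))(1+6\delta)^2\,\Gamma m_{\rm un}.$$
The summands of $Z$ are independent and at most $Ru_1V=o(\Gamma m_{\rm un})$. By Chebyshev's inequality, $Z\le\mathbb EZ+o(\Gamma m_{\rm un})$ w.h.p. Also $V=o(m_{\rm un})$. So there are at most $((1+6\delta)^2+o(1))m_{\rm un}$ main queries, both in expectation and w.h.p.

The number of check queries is
$$N|\mathcal T_0|=(1+o(1))\frac{40\,u_0\,nV\ln n}{\Gamma}=(1+o(1))\frac{80(1+6\delta)u_0}{1-\theta}\,m_{\rm un}\le\frac{110\,\delta}{1-\theta}\,m_{\rm un}.$$
By the choice of $\delta$, the total is at most $(1+\varepsilon)m_{\rm un}$ w.h.p.

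Finally, the number of distinct entries in a check query is binomial with mean $nq/N\le\Gamma/(2u_0V)$. By Lemma 15, it exceeds $\Gamma/(u_0V)$ with probability at most $e^{-\Gamma/(6u_0V)}$. This is $n^{-\omega(1)}$, because $\Gamma\ge k^{1+\beta}$. Every check tag is at most $u_0V$, so a union bound shows that w.h.p. all check queries have size at most $\Gamma$. ∎
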